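\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tF}{{\rm F}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\tr}{{\rm tr}}
\allowdisplaybreaks

\begin{document}

\title{How much kurtosis does Varimax always find?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Rohe and Zeng \cite{RZ} proved that principal component analysis followed by Varimax rotation estimates independent leptokurtic factors. In their discussion of that paper, Han and Zhang \cite{HZ} identified a barrier: with $k$ factors, the sample size $n$ must be at least of order $k^2$. Below this size, a rotation built from the QR decomposition of $\lceil k/2\rceil$ rows of the data produces larger fourth moments than the true rotation does.

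Han and Zhang analyze this rotation for i.i.d.\ factors, but it can be formed from any data set. So one may ask how much kurtosis Varimax is guaranteed to find in an arbitrary matrix, and which matrices offer it the least. This note gives an explicit lower bound that holds for all $n$ and $k$, and shows that pure noise attains it asymptotically whenever $n=o(k^2)$. Two consequences are a form of the $k^2$ barrier that needs no probability model, and the best constant in the averaged Dvoretzky--Rogers lemma.

Let $Z\in\bbR^{n\times k}$ be any factor matrix that is \emph{whitened}, as scaled principal components are:
\[
Z^\top Z=nI_k .
\]
We write $\|M\|_4^4=\sum_{i,j}M_{ij}^4$, and $\|M\|$, $\|M\|_\tF$, $\|M\|_*$ for the operator, Frobenius and nuclear norms. As in \cite{HZ}, one observes $\hat Z=ZR^*$ for an unknown $R^*$ in the orthogonal group $\cO(k)$. Varimax returns a maximizer $\hat R$ of $\|\hat ZR^\top\|_4^4$ over $R\in\cO(k)$. The \emph{kurtosis} of a column $x\in\bbR^n$ with $\|x\|_2^2=n$ is $n^{-1}\sum_ix_i^4$. The average kurtoses of the true factors and of the Varimax factors are therefore
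\[
\kappa(Z)=\frac{\|Z\|_4^4}{nk},\qquad
K(Z)=\frac{\|\hat Z\hat R^\top\|_4^4}{nk}=\max_{A\in\cO(k)}\frac{\|ZA^\top\|_4^4}{nk}.
\]
For $0<\rho\le1$, define
\begin{equation}\label{eq:g}
g(\rho)=\frac2\pi\int_0^1\frac{1-p}{\sqrt{p(1-\rho p)}}\,dp
=\frac{2}{\pi\rho^{3/2}}\Big(\sqrt{\rho(1-\rho)}-(1-2\rho)\arcsin\sqrt\rho\Big).
\end{equation}
This function increases from $g(0^+)=8/(3\pi)$ to $g(1)=1$.

\begin{Theorem}\label{thm:main}
Let $1\le k\le n$.
\begin{itemize}
\item Every whitened $Z\in\bbR^{n\times k}$ satisfies
\begin{equation}\label{eq:main}
K(Z)\ \ge\ g(k/n)^4\,\frac{k^2}{n}\ \ge\ \Big(\frac{8}{3\pi}\Big)^4\frac{k^2}{n}.
\end{equation}
More generally, any $m$ of the Varimax factors have average kurtosis at least $g(m/n)^4m^2/n$.
\item Let $Z=\sqrt n\,G(G^\top G)^{-1/2}$, where $G\in\bbR^{n\times k}$ has i.i.d.\ standard Gaussian entries. If $k\to\infty$ and $n=o(k^2)$, then
\[
\frac{K(Z)}{g(k/n)^4\,k^2/n}\to1\quad\text{in probability.}
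\]
\end{itemize}
In particular, $\min_ZK(Z)=(1+o(1))\,g(k/n)^4k^2/n$ throughout the range $k\le n=o(k^2)$.
\end{Theorem}

Here $(8/(3\pi))^4=0.519\ldots$. By the first part, at most $2.41\sqrt n$ of the Varimax factors can have kurtosis $3$ or less, whatever the data. When $k\gg\sqrt n$, leptokurtosis of the rotated factors is thus no evidence for a factor model.

We turn to recovery of $R^*$. With $\cP(k)$ the set of signed permutation matrices, the error of the worst factor and the averaged error of \cite{HZ} are
\[
\dist_\infty(R^*,\hat R)=\min_{P\in\cP(k)}\max_j\|(\hat R-PR^*)_{j:}\|_2,\qquad
\dist(R^*,\hat R)=\min_{P\in\cP(k)}\frac{\|\hat R-PR^*\|_\tF}{\sqrt k}.
\]

\begin{Theorem}\label{thm:recovery}
Consider any sequence of whitened factor matrices with $k\to\infty$.
\begin{itemize}
\item Suppose that $\limsup n\kappa(Z)/k^2<(8/(3\pi))^4$, or that $\kappa(Z)\to3$ and $\limsup n/k^2<1/2$. Then
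\[
\liminf\dist_\infty(R^*,\hat R)>0 .
\]
The same holds for $\dist$ if, in addition, $\max_{\|a\|_2=1}n^{-1}\|Za\|_4^4=O(K(Z))$.
\item The constant $1/2$ is optimal. For $k$ a power of $4$ and $n=k(k+4)/2$, there are whitened matrices with $\kappa(Z)\to3^+$ and $\dist_\infty(R^*,\hat R)=0$.
\end{itemize}
\end{Theorem}

So, for factors of bounded kurtosis, neither dependence nor a designed choice of scores lets Varimax recover all factors from $o(k^2)$ rows. Theorem \ref{thm:main} also has a geometric form. A norm on $\bbR^k$ is in \emph{John position} if the Euclidean unit ball is the ellipsoid of largest volume inside its unit ball.

\begin{Theorem}\label{thm:DR}
For every norm $\|\cdot\|_X$ on $\bbR^k$ in John position, there is an orthonormal basis $a_1,\ldots,a_k$ with
\[
\frac1k\sum_{j=1}^k\|a_j\|_X\ge\frac8{3\pi}.
\]
For every $c>8/(3\pi)$ and all large $k$, there is a norm in John position for which every orthonormal basis satisfies $k^{-1}\sum_j\|a_j\|_X\le(k^{-1}\sum_j\|a_j\|_X^4)^{1/4}<c$.
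\end{Theorem}

Spurious spikes from kurtosis maximization are known as overlearning in independent component analysis \cite{SV}. Their size $k^2/n$ appears in \cite{HZ} and, for a single direction, in \cite{AY,ACS}. These results concern random data. For arbitrary data, the closest result we know is the greedy selection of Dvoretzky and Rogers \cite{DR}, which is a pivoted QR decomposition. It gives $1/3$ in place of $0.519\ldots$ in \eqref{eq:main}, and $2/3$ in place of $8/(3\pi)=0.848\ldots$ in Theorem \ref{thm:DR}.

Our rotation is the polar factor of $k$ selected rows. Damle, Minden and Ying \cite{DMY} use such a rotation for data with cluster structure. We select the rows by volume sampling \cite{DRVW}, and we need a lower bound on the \emph{sum} of the singular values of the selected matrix. Sharp selection theorems are known for their product \cite{PS} and, through expected characteristic polynomials, for one singular value at a time \cite{MSS3}. The main new step is the entropy inequality in Lemma \ref{lm:volume}, which controls the sum. The number $\sqrt\rho\,g(\rho)$ is the mean singular value under Wachter's law \cite{Wachter} for a square block of a random orthogonal matrix. Its Gaussian counterpart $8/(3\pi)$ also arises from polar factors in \cite{Montanaro,BKS}.

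We do not determine $\min_ZK(Z)$ when $n$ is a constant multiple of $k^2$, and we do not claim that the constant $(8/(3\pi))^4$ in Theorem \ref{thm:recovery} is optimal. It would also be interesting to know whether the average in Theorem \ref{thm:DR} can be replaced by a minimum.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $U=Z/\sqrt n$, $\rho=k/n$ and $y=\sqrt\rho\,g(\rho)$. Then $U$ has orthonormal columns, and
\begin{equation}\label{eq:scale}
K(Z)=\frac nk\max_{A\in\cO(k)}\|UA^\top\|_4^4,\qquad g(\rho)^4\frac{k^2}{n}=ny^4 .
\end{equation}
For $S\subset[n]$, let $U_S$ consist of the rows of $U$ indexed by $S$. Since $\int_0^\infty\log(1+\sigma^2/t^2)\,dt=\pi\sigma$ for $\sigma\ge0$, every square matrix $M$ satisfies
\begin{equation}\label{eq:nuclear}
\|M\|_*=\frac1\pi\int_0^\infty\log\det(I+t^{-2}MM^\top)\,dt .
\end{equation}

We first introduce the function $F$ with which this integrand will be compared. The map
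\[
\tau(p)=\frac{\sqrt\rho\,(1-p)}{\sqrt{p(1-\rho p)}}
\]
is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. Its inverse $p(t)$ is smooth, and $p(t)\le\rho/t^2$. Let $h(x)=-x\log x-(1-x)\log(1-x)$ and define
\[
\varphi_t(x)=-2x\log t+h(x)-\frac{h(\rho x)}{\rho}\quad(0\le x\le1),\qquad F(t)=\varphi_t(p(t))+h(p(t)).
\]
Direct differentiation gives
\begin{equation}\label{eq:phi}
\varphi_t'(x)=\log\frac{\rho(1-x)}{t^2(1-\rho x)},\qquad
\varphi_t'(p(t))=\log\frac{p(t)}{1-p(t)}=-h'(p(t)).
\end{equation}
Hence $F'(t)=-2p(t)/t$. As $F(t)\to0$ for $t\to\infty$, Fubini's theorem and \eqref{eq:g} yield
\begin{equation}\label{eq:intF}
\int_0^\infty F(t)\,dt=2\int_0^\infty p(t)\,dt=2\int_0^1\tau(p)\,dp=\pi y .
\end{equation}

We use four lemmas, proved at the end of the note. Call $U$ \emph{uniform} if it has the rotation-invariant distribution on $n\times k$ matrices with orthonormal columns. This is the case in the second part of the theorem.

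\begin{Lemma}\label{lm:volume}
Let $U\in\bbR^{n\times k}$ be any matrix with orthonormal columns. Draw a $k$-subset $S\subset[n]$ with probability $\det(U_S)^2$. Then
\[
\bbE\log\det(I+t^{-2}U_SU_S^\top)\ge kF(t)\quad\text{for all }t>0,\qquad\text{and}\qquad\bbE\|U_S\|_*\ge ky .
\]
\end{Lemma}

\begin{Lemma}\label{lm:scalar}
For every $w\ge0$,
\[
\frac1\pi\int_0^\infty\log\big(1-p(t)+p(t)w^2\big)\,dt\le\frac34\,y\,(w^{4/3}-1).
\]
\end{Lemma}

\begin{Lemma}\label{lm:haar}
Let $U$ be uniform, and let $W\in\bbR^{n\times k}$ be a fixed matrix whose columns have Euclidean norms $w_1,\ldots,w_k$. Then
\[
\bbE\|W^\top U\|_*\le y\sum_{j=1}^k\Big(\frac14+\frac34w_j^{4/3}\Big)+\|W\|_\tF\sqrt{\rho\log(n+1)} .
\]
\end{Lemma}

\begin{Lemma}\label{lm:tail}
Let $U$ be uniform and $1\le L\le n$. With probability at least $1-2e^{-k}$, the following holds for all unit vectors $a\in\bbR^k$. After the $L$ entries of $Ua$ largest in absolute value are removed, the fourth powers of the remaining entries sum to at most $C(\rho^2/L+1/n)$. Here $C$ is a universal constant.
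\end{Lemma}

We begin with the lower bound. By Lemma \ref{lm:volume}, some $S=\{i_1,\ldots,i_k\}$ has $\|U_S\|_*\ge ky$. The polar decomposition provides $A\in\cO(k)$ with $\tr(U_SA^\top)=\|U_S\|_*$. If $u_i$ and $a_j$ denote the rows of $U$ and $A$, this says
\begin{equation}\label{eq:diag}
\frac1k\sum_{j=1}^k\langle u_{i_j},a_j\rangle\ge y .
\end{equation}
These $k$ inner products occupy different positions in $UA^\top$. By convexity $\|UA^\top\|_4^4\ge ky^4$, and \eqref{eq:scale} gives \eqref{eq:main}.

Any $m$ columns of $\hat Z\hat R^\top$ form a whitened $n\times m$ matrix. No rotation of these columns can increase their sum of fourth powers, because $\hat R$ is a maximizer. Applying \eqref{eq:main} to this matrix proves the statement about $m$ factors.

For the upper bound, let $U$ be uniform and $k\le n\le k^2$. If $n=k$, then $K(Z)=k$ and \eqref{eq:main} is an equality, so assume $n>k$. Set $L=\lceil k^{1/4}\rceil$. Let $\cW$ be the set of $n\times k$ matrices that have at most $L$ nonzero entries in each column and whose column norms satisfy $\sum_jw_j^{4/3}\le k$. Every $W\in\cW$ has
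\[
\|W\|_\tF^2=\sum_jw_j^2\le\Big(\sum_jw_j^{4/3}\Big)^{3/2}\le k^{3/2}.
\]
Since $\|M_1M_2\|_*\le\|M_1\|_\tF\|M_2\|_\tF$, the map $U\mapsto\|W^\top U\|_*$ is $k^{3/4}$-Lipschitz for the Frobenius norm.

Realize $U$ as the first $k$ columns of a Haar matrix in the special orthogonal group. An $\ell$-Lipschitz function on that group exceeds its mean by $x$ with probability at most $\exp(-(n-2)x^2/(24\ell^2))$ \cite[Theorem 5.17]{Meckes}. Together with Lemma \ref{lm:haar}, this shows that for each $W\in\cW$,
\begin{equation}\label{eq:fixedW}
\bbP\Big(\|W^\top U\|_*>ky+\sqrt\rho\,\big(k^{3/4}\sqrt{\log(n+1)}+k^{9/10}\big)\Big)\le\exp(-ck^{13/10}),
\end{equation}
where $c>0$ is universal.

There are at most $n^{Lk}$ ways to choose $L$ positions in each column. For each choice, the members of $\cW$ supported there lie in an $Lk$-dimensional ball of radius $k^{3/4}$. So $\cW$ contains an $n^{-1/2}$-net for the Frobenius norm of cardinality at most
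\[
n^{Lk}\big(1+2k^{3/4}\sqrt n\big)^{Lk}=\exp\big(O(k^{5/4}\log k)\big).
\]
Moving $W$ to the net changes $\|W^\top U\|_*$ by at most $n^{-1/2}\|U\|_\tF=\sqrt\rho$. We apply \eqref{eq:fixedW} to all points of the net and recall that $y\ge8\sqrt\rho/(3\pi)$. With probability tending to one,
\begin{equation}\label{eq:supW}
\sup_{W\in\cW}\|W^\top U\|_*\le(1+o(1))\,ky .
\end{equation}

Now take any $A\in\cO(k)$. Let $Y$ keep the $L$ entries of largest absolute value in each column of $UA^\top$, with zeros elsewhere. We bound the contributions of $Y$ and of the other entries separately.
\begin{itemize}
\item \emph{Large entries.} Let $b_j=\|Y_{:j}\|_2$ and $B=\sum_jb_j^4>0$. The matrix $W$ with columns $W_{:j}=(k/B)^{3/4}b_j^2\,Y_{:j}$ belongs to $\cW$, and
\[
k^{3/4}B^{1/4}=\tr(W^\top UA^\top)\le\|W^\top U\|_*\overset{\eqref{eq:supW}}{\le}(1+o(1))\,ky .
\]
Therefore $\|Y\|_4^4\le B\le(1+o(1))\,ky^4$.
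\item \emph{Other entries.} Lemma \ref{lm:tail} gives
\[
\|UA^\top-Y\|_4^4\le Ck\rho^2\Big(\frac1L+\frac n{k^2}\Big)=o(ky^4).
\]
\end{itemize}
Both bounds are uniform in $A$. By \eqref{eq:scale}, $K(Z)\le(1+o(1))\,ny^4$ with probability tending to one, which matches \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recovery}]
We need two more deterministic lemmas.

\begin{Lemma}\label{lm:gap}
Let $Z$ be whitened, and put $\Delta=1-(\kappa(Z)/K(Z))^{1/4}$. Then $\dist_\infty(R^*,\hat R)\ge\Delta^2/9$. If $n^{-1}\|Za\|_4^4\le\Lambda K(Z)$ for all unit vectors $a$, then also $\dist(R^*,\hat R)\ge\Delta^2/(2\sqrt\Lambda)$.
\end{Lemma}

\begin{Lemma}\label{lm:half}
If $Z$ is whitened, $0<\varepsilon<1$ and $n\le(1-\varepsilon)k^2/2$, then $K(Z)\ge3+\varepsilon^2/4-7/k$.
\end{Lemma}

Under the first hypothesis of the theorem, \eqref{eq:main} gives $\limsup\kappa(Z)/K(Z)<1$. Under the second, Lemma \ref{lm:half} gives the same conclusion. Lemma \ref{lm:gap} then proves the first part.

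For the second part, let $k$ be a power of $4$. The Kerdock construction \cite{CCKS} provides $k/2+1$ orthonormal bases of $\bbR^k$ such that vectors from different bases have inner product $\pm k^{-1/2}$. Denote these $N=k(k+2)/2$ vectors by $x_1,\ldots,x_N$. They satisfy
\[
\frac1{N^2}\sum_{i,l}\langle x_i,x_l\rangle^4=\frac1N\Big(1+\frac{N-k}{k^2}\Big)=\frac3{k(k+2)}=:\gamma .
\]
If $\theta$ is uniform on the unit sphere, then $\bbE\langle\theta,a\rangle^4=\gamma$ for every unit vector $a$. So the tensor $N^{-1}\sum_ix_i^{\otimes4}-\bbE\theta^{\otimes4}$ has squared Euclidean norm $\gamma-2\gamma+\gamma=0$. This gives the classical design identity $\sum_i\langle x_i,a\rangle^4=N\gamma=3/2$ for all unit vectors $a$.

Let $Z$ have the $n=N+k$ rows $\alpha x_1,\ldots,\alpha x_N$ and $\alpha\beta e_1,\ldots,\alpha\beta e_k$, where the $e_j$ are the coordinate vectors, $\beta=k^{-1/8}$ and $\alpha^2=n/(k/2+1+\beta^2)$. Then $Z$ is whitened, and for $A\in\cO(k)$,
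\[
\|ZA^\top\|_4^4=\alpha^4\Big(\frac{3k}2+\beta^4\|A\|_4^4\Big).
\]
The maximizers are exactly the signed permutation matrices, so Varimax recovers $R^*$ without error. Finally,
\[
\kappa(Z)=(3+2\beta^4)\,\frac{k(k+4)}{(k+2+2\beta^2)^2}=3+\frac2{\sqrt k}+O\Big(\frac1k\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DR}]
We use John's theorem and its converse \cite{Ball}. A norm is in John position if and only if $\|\cdot\|_X\le\|\cdot\|_2$ and there are Euclidean unit vectors $x_1,\ldots,x_m$ and weights $c_i>0$ such that
\[
\sum_ic_ix_ix_i^\top=I_k,\qquad|\langle x_i,a\rangle|\le\|a\|_X\quad\text{for all $i$ and $a$}.
\]
Taking traces gives $\sum_ic_i=k$.

For a positive integer $N$, put $N_i=\lceil Nc_i\rceil$, and let $U$ contain $N_i$ copies of the row $\sqrt{c_i/N_i}\,x_i$ for each $i$. Then $U$ has orthonormal columns and $n\le Nk+m$ rows. Each row $u$ satisfies $\langle u,a\rangle\le N^{-1/2}\|a\|_X$. By \eqref{eq:diag}, some orthonormal basis has
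\[
\frac1k\sum_j\|a_j\|_X\ge\sqrt N\,y\ge\frac8{3\pi}\sqrt{\frac{Nk}{Nk+m}} .
\]
Letting $N\to\infty$ and using the compactness of $\cO(k)$ proves the first claim.

For the second claim, let $U$ be uniform with $n=\lceil k^{3/2}\rceil$, so that $\rho\to0$. Each $\|u_i\|_2^2$ has the law of $\chi_k^2/(\chi_k^2+\chi_{n-k}^2)$ with independent chi-square variables. Chi-square tail bounds and a union bound give $\min_i\|u_i\|_2^2\ge(1-o(1))\rho$ with probability tending to one. Define
\[
\|a\|_X=\max_i\frac{|\langle u_i,a\rangle|}{\|u_i\|_2}.
\]
This norm is in John position, with $x_i=u_i/\|u_i\|_2$ and $c_i=\|u_i\|_2^2$. By Theorem \ref{thm:main}, with probability tending to one, every $A\in\cO(k)$ satisfies
\[
\frac1k\sum_j\|a_j\|_X^4\le\frac{\|UA^\top\|_4^4}{k\min_i\|u_i\|_2^4}\le(1+o(1))\,g(\rho)^4=\Big(\frac8{3\pi}\Big)^4+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:volume}]
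Let $\Pi=UU^\top$, and let $\Pi_T=U_TU_T^\top$ be its principal submatrix on $T$, with $\det\Pi_\emptyset=1$. For $D={\rm diag}(d_1,\ldots,d_n)$, the Cauchy--Binet formula gives
\[
\sum_{|S|=k}\det(U_S)^2\prod_{i\in S}(1+d_i)=\det\big(U^\top(I+D)U\big)=\det(I+D\Pi)=\sum_{T\subset[n]}\det\Pi_T\prod_{i\in T}d_i .
\]
Comparing coefficients recovers two standard facts: the weights $\det(U_S)^2$ sum to one, and $\bbP(T\subset S)=\det\Pi_T$ for every fixed $T$.

Fix $t>0$ and write $p=p(t)$. Form a random set $T$ by keeping each element of $S$ independently with probability $p$. Given $S$, a subset $T\subset S$ has probability $r(T)=p^{|T|}(1-p)^{k-|T|}$. The unconditional law of $T$ is therefore
\[
q(T)=r(T)\det\Pi_T .
\]
Expanding the determinant in principal minors, we get
\[
\det(I+t^{-2}\Pi_S)=\sum_{T\subset S}t^{-2|T|}\det\Pi_T=\bbE\Big[t^{-2|T|}\frac{q(T)}{r(T)^2}\,\Big|\,S\Big].
\]
Now take logarithms and apply Jensen's inequality. Since $\bbE|T|=kp$ and $-\bbE\log r(T)=kh(p)$,
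\[
\bbE\log\det(I+t^{-2}\Pi_S)\ge-2kp\log t+2kh(p)-H(T),
\]
where $H(T)=-\bbE\log q(T)$ is the Shannon entropy of $T$. Subadditivity of entropy and concavity of $h$ give
\[
H(T)\le\sum_{i=1}^nh\big(\bbP(i\in T)\big)\le nh(kp/n)=\frac k\rho\,h(\rho p).
\]
The last two displays prove the first claim. Integrating it in $t$ and using \eqref{eq:nuclear} and \eqref{eq:intF} proves the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:scalar}]
The left side increases with $w$ and the right side is continuous, so it suffices to treat $w>0$. Put $u=w^2-1>-1$ and $f(x)=u/(1+ux)$ for $0\le x\le1$. Then $\log(1+up)=\int_0^pf$, and $f$ has constant sign. By Fubini's theorem and \eqref{eq:intF}, the left side equals
\[
\frac1\pi\int_0^1\tau(x)f(x)\,dx=\frac y2\cdot\frac{\bbE[f(\xi)(1-\rho\xi)^{-1/2}]}{\bbE[(1-\rho\xi)^{-1/2}]},\qquad\xi\sim{\rm Beta}(\tfrac12,2).
\]
The function $f$ is nonincreasing and $(1-\rho x)^{-1/2}$ is increasing. By Chebyshev's association inequality, the last ratio is at most $\bbE f(\xi)$.

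Let $\zeta\sim{\rm Beta}(\frac13,\frac53)$. Its moments are $\bbE\zeta^m=(1/3)_m/(m+1)!$, where $(\cdot)_m$ is the rising factorial. For $|u|<1$ we obtain
\[
\bbE f(\zeta)=\sum_{m\ge0}\frac{(-1)^m(1/3)_m}{(m+1)!}\,u^{m+1}=\int_0^u(1+v)^{-1/3}dv=\frac32(w^{4/3}-1).
\]
The first and last expressions are analytic in $u>-1$, so they agree on that whole range. It remains to prove $\bbE f(\xi)\le\bbE f(\zeta)$. For this we use the cut argument of Karlin and Novikoff \cite{KN}, which rests here on three facts.
\begin{itemize}
\item The ratio $b_\xi/b_\zeta$ of the two densities is a multiple of $x^{1/6}(1-x)^{1/3}$. It is strictly log-concave and vanishes at both ends. Hence there are $0<x_1<x_2<1$ such that $b_\zeta-b_\xi\le0$ on $[x_1,x_2]$ and $b_\zeta-b_\xi\ge0$ elsewhere.
\item For a ${\rm Beta}(a,b)$ variable $x$ with $b>1$, the mean of $1/(1-x)$ is $(a+b-1)/(b-1)$. This equals $3/2$ for both $\xi$ and $\zeta$.
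\item As a function of $s=1/(1-x)\ge1$,
\[
f=\frac u{1+u}+\frac{u^2}{(1+u)\big((1+u)s-u\big)}
\]
is convex.
\end{itemize}
Let $\ell$ be the affine function of $s$ that agrees with $f$ at $x_1$ and $x_2$. By the first and third facts, $(f-\ell)(b_\zeta-b_\xi)\ge0$ on $(0,1)$. By the second, $\int_0^1\ell\,(b_\zeta-b_\xi)\,dx=0$. Hence $\int_0^1f\,(b_\zeta-b_\xi)\,dx\ge0$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:haar}]
Assume $W\neq0$ and let $\Pi=UU^\top$. The principal minors of $\Pi$ of order $m$ sum to $\binom km$. By rotation invariance, every $Q\in\bbR^{n\times m}$ with orthonormal columns therefore satisfies
\[
\bbE\det(Q^\top\Pi Q)=c_m:=\binom km\Big/\binom nm .
\]
For $J\subset[k]$, a QR decomposition of $W_{:J}$ and Hadamard's inequality give
\[
\bbE\det(W_{:J}^\top\Pi W_{:J})=c_{|J|}\det(W_{:J}^\top W_{:J})\le c_{|J|}\prod_{j\in J}w_j^2 .
\]
Summing over principal minors, we obtain
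\begin{equation}\label{eq:Edet}
\bbE\det(I+t^{-2}W^\top\Pi W)\le\sum_{J\subset[k]}t^{-2|J|}c_{|J|}\prod_{j\in J}w_j^2 .
\end{equation}

Write $p=p(t)$. By \eqref{eq:phi}, $\varphi_t$ is concave, so it lies below its tangent at $p$:
\begin{equation}\label{eq:tangent}
\varphi_t(x)\le F(t)+x\log p+(1-x)\log(1-p),\qquad0\le x\le1 .
\end{equation}
The standard bounds $\binom km\le e^{kh(m/k)}$ and $\binom nm\ge e^{nh(m/n)}/(n+1)$ now yield
\[
t^{-2m}c_m\le(n+1)\,e^{k\varphi_t(m/k)}\le(n+1)\,e^{kF(t)}p^m(1-p)^{k-m}.
\]
We insert this into \eqref{eq:Edet}, sum over $J$ and apply Jensen's inequality:
\begin{equation}\label{eq:Elogdet}
\bbE\log\det(I+t^{-2}W^\top\Pi W)\le\log(n+1)+\sum_{j=1}^k\Big[F(t)+\log(1-p+pw_j^2)\Big].
\end{equation}
Each bracket is nonnegative, by \eqref{eq:tangent} at $x=0$. By \eqref{eq:intF} and Lemma \ref{lm:scalar}, its integral over $t\in(0,\infty)$ is at most $\pi y(\frac14+\frac34w_j^{4/3})$.

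The left side of \eqref{eq:Elogdet} is also at most $t^{-2}\bbE\,\tr(W^\top\Pi W)=\rho\|W\|_\tF^2/t^2$. In \eqref{eq:nuclear}, use \eqref{eq:Elogdet} for $t\le t_0$ and this trace bound for $t>t_0$. The result is
\[
\bbE\|W^\top U\|_*\le y\sum_{j=1}^k\Big(\frac14+\frac34w_j^{4/3}\Big)+\frac1\pi\Big(t_0\log(n+1)+\frac{\rho\|W\|_\tF^2}{t_0}\Big).
\]
The choice $t_0=\|W\|_\tF\sqrt{\rho/\log(n+1)}$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:tail}]
This is a standard net argument. For fixed unit vectors $a\in\bbR^k$ and $b\in\bbR^n$, the variable $b^\top Ua$ is a coordinate of a uniform point on the unit sphere of $\bbR^n$. Hence $\bbP(|b^\top Ua|\ge x)\le2e^{-nx^2/2}$.

For $|T|=m$, the norm $\|U_T\|$ is at most twice the maximum of $|b^\top Ua|$ over $1/4$-nets of the unit spheres of $\bbR^k$ and $\bbR^T$. These nets can be chosen with at most $9^k$ and $9^m$ points, and there are at most $(en/m)^m$ sets $T$. With $nx^2=10(k+m\log(en/m))$, a union bound shows that
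\[
\max_{|T|=m}\|U_T\|^2\le\frac{40}n\Big(k+m\log\frac{en}m\Big)
\]
fails with probability at most $2e^{-k-m}$. It thus holds for all $m\ge1$ with probability at least $1-2e^{-k}$.

On this event, the $m$th largest squared entry of $Ua$ is at most $40(k/m+\log(en/m))/n$ for every unit vector $a$. The sum in the lemma is therefore at most
\[
\frac{3200}{n^2}\sum_{m=L+1}^n\Big(\frac{k^2}{m^2}+\log^2\frac{en}m\Big)\le3200\Big(\frac{\rho^2}L+\frac5n\Big),
\]
where we used $\int_0^1\log^2(e/x)\,dx=5$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:gap}]
Let $M=(nkK(Z))^{1/4}$. The unit ball of the operator norm is the convex hull of $\cO(k)$, so
\begin{equation}\label{eq:contract}
\|ZB^\top\|_4\le M\|B\|\quad\text{for all }B\in\bbR^{k\times k}.
\end{equation}
Put $A=\hat RR^{*\top}$ and $D=A-P$ with $P\in\cP(k)$. The rows $d_j$ of $D$ have the same norms as the rows of $\hat R-PR^*$, and $\|D\|\le2$. By the triangle inequality,
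\begin{equation}\label{eq:triangle}
\|ZD^\top\|_4\ge\|ZA^\top\|_4-\|Z\|_4=\Delta M .
\end{equation}

First choose $P$ to attain $\delta=\dist_\infty(R^*,\hat R)$. If $\delta=0$, then $\Delta=0$. If $\delta>1$, the claim is trivial. So let $0<\delta\le1$.

We use the theorem of Marcus, Spielman and Srivastava \cite[Corollary 1.5]{MSS2}. It states that if $\sum_jv_jv_j^\top=I$ and $\|v_j\|_2\le\eta$ for all $j$, then for every positive integer $r$ the indices can be partitioned into $r$ classes $J$ with $\|\sum_{j\in J}v_jv_j^\top\|\le(r^{-1/2}+\eta)^2$. The same holds when $\sum_jv_jv_j^\top\preceq I$, because the sum can be completed to $I$ with further short vectors.

Apply this with $v_j=d_j/2$, $\eta=\delta/2$ and $r=\lceil4/\delta^2\rceil\le5/\delta^2$. For each class $J$, let $D^J$ be $D$ with the rows outside $J$ set to zero. Then $\|D^J\|\le2\delta$, and
\[
\|ZD^\top\|_4^4=\sum_J\|Z(D^J)^\top\|_4^4\overset{\eqref{eq:contract}}{\le}r(2\delta)^4M^4\le80\,\delta^2M^4 .
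\]
With \eqref{eq:triangle}, this gives $\delta\ge\Delta^2/9$.

Next choose $P$ to attain $\dist(R^*,\hat R)$. Since $\|d_j\|_2\le2$, the additional hypothesis gives
\[
\|ZD^\top\|_4^4\le n\Lambda K(Z)\sum_j\|d_j\|_2^4\le4n\Lambda K(Z)\|D\|_\tF^2=4\Lambda\,\dist(R^*,\hat R)^2M^4 .
\]
The second claim follows from \eqref{eq:triangle}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:half}]
Let $z_1,\ldots,z_n$ be the rows of $Z$, and put $m=\lfloor\varepsilon k/4\rfloor$ and $d=k-m$. We choose $m$ directions greedily, as in \cite{DR}, and the other $d$ at random.
\begin{itemize}
\item For $j\le m$, let $Q_j$ project onto the orthogonal complement of $a_1,\ldots,a_{j-1}$. The average of $\|Q_jz_i\|_2^2$ over $i$ is $k-j+1$. Let $a_j$ be the direction of the longest $Q_jz_i$. The column $x=Za_j$ has $\|x\|_2^2=n$ and an entry whose square is at least $k-j+1$. Hence
\[
\frac1n\sum_ix_i^4=1+\frac1n\sum_i(x_i^2-1)^2\ge1+\frac{(k-j)^2}n\ge1+\frac{2-\varepsilon}{1-\varepsilon}\ge3+\varepsilon .
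\]
\item Let $a_{m+1},\ldots,a_k$ be a uniformly random orthonormal basis of the range of $Q_{m+1}$. The expected sum of the kurtoses of these $d$ columns is
\[
d\cdot\frac3{d(d+2)}\cdot\frac1n\sum_i\|Q_{m+1}z_i\|_2^4\ge\frac{3d^2}{d+2}\ge3d-6 .
\]
\end{itemize}
Adding the two contributions gives $kK(Z)\ge3k+\varepsilon m-6\ge3k+\varepsilon^2k/4-7$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACS} O.~Al-Ghattas, J.~Chen, and D.~Sanz-Alonso. Sharp concentration of simple random tensors. arXiv:2502.16916, 2025.

\bibitem{AY} A.~Auddy and M.~Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.

\bibitem{Ball} K.~Ball. Ellipsoids of maximal volume in convex bodies. \emph{Geom. Dedicata}, 41:241--250, 1992.

\bibitem{BKS} A.~S. Bandeira, C.~Kennedy, and A.~Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. \emph{Math. Program.}, 160:433--475, 2016.

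\bibitem{CCKS} A.~R. Calderbank, P.~J. Cameron, W.~M. Kantor, and J.~J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. \emph{Proc. London Math. Soc.}, 75:436--480, 1997.

\bibitem{DMY} A.~Damle, V.~Minden, and L.~Ying. Robust and efficient multi-way spectral clustering. arXiv:1609.08251, 2016.

\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.}, 2:225--247, 2006.

\bibitem{DR} A.~Dvoretzky and C.~A. Rogers. Absolute and unconditional convergence in normed linear spaces. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 36:192--197, 1950.

\bibitem{HZ} R.~Han and A.~R. Zhang. Discussion of ``Vintage factor analysis with Varimax performs statistical inference''. arXiv:2205.10151, 2022.

\bibitem{KN} S.~Karlin and A.~Novikoff. Generalized convex inequalities. \emph{Pacific J. Math.}, 13:1251--1279, 1963.

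\bibitem{MSS2} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182:327--350, 2015.

\bibitem{MSS3} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families III: sharper restricted invertibility estimates. arXiv:1712.07766, 2017.

\bibitem{Meckes} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem{Montanaro} A.~Montanaro. On the distinguishability of random quantum states. \emph{Comm. Math. Phys.}, 273:619--636, 2007.

\bibitem{PS} A.~Pe{\l}czy\'nski and S.~J. Szarek. On parallelepipeds of minimal volume containing a convex symmetric body in $\bbR^n$. \emph{Math. Proc. Cambridge Philos. Soc.}, 109:125--148, 1991.

\bibitem{RZ} K.~Rohe and M.~Zeng. Vintage factor analysis with Varimax performs statistical inference. arXiv:2004.05387, 2020.

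\bibitem{SV} J.~S\"arel\"a and R.~Vig\'ario. Overlearning in marginal distribution-based ICA: analysis and solutions. \emph{J. Mach. Learn. Res.}, 4:1447--1469, 2003.

\bibitem{Wachter} K.~W. Wachter. The limiting empirical measure of multiple discriminant ratios. \emph{Ann. Statist.}, 8:937--957, 1980.

\end{thebibliography}

\end{document}
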